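# Sufficient variable screening with a guaranteed model size for ultrahigh-dimensional right censored data via residual distance covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We strengthen the sure screening theorems of Yang, Yuan and Yin (2025), whose signal conditions cannot by themselves guarantee a small screened model. We introduce a utility aimed at conditional dependence, and a one-pass procedure that returns at most $d$ of the $p$ predictors. If the predictors have second moments at most one, its basic form retains, with high probability, every predictor whose utility is at least $200\max\{\log(6np)/n,\,1/d\}$. The result needs no sparsity and no restriction on the dependence among predictors. One version of the utility is designed for independent censoring, and its threshold is minimax optimal up to a constant when $p\ge\max(n,16d)^{1+\epsilon}$. A second version allows unmodelled covariate-dependent censoring when a hazard exists. We bound the utility from below for Gaussian designs with a general response, and for monotone index models with a general design.

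*Key words and phrases:* Conditional independence; Distance covariance; Feature screening; Minimax optimality; Right censoring.

## 1. Introduction

A screening method should keep the active predictors and discard most of the others. Fan and Lv (2008) showed that marginal correlations can do this in linear models, and Li, Zhong and Zhu (2012) obtained a model-free version from distance correlation. Many marginal methods now exist for censored responses; see Chen, Peng and Zhou (2026) for a recent one and a review. All can miss an active predictor that is marginally independent of the survival time.

Yang, Yuan and Yin (2025), henceforth YYY, address this problem by extending the one-stage and two-stage utilities of Yang, Yin and Zhang (2019) to censored data. Their Theorems 1–3 show that a predictor is retained if its marginal, one-stage or two-stage squared distance correlation is at least $2cn^{-\nu}$, with $\nu<1/2$. They assume a sub-Gaussian bound on the norm of the predictor vector and an estimable censoring distribution. Their uniform bounds allow $\log p=o(n^{(1-2\nu)/3})$.

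The second aim of screening remains open in that theory. The one-stage utility is positive for any predictor that depends on the other predictors, whether or not it is active. The model size is controlled only if one also assumes that few predictors have large utilities. A sharper concentration inequality cannot repair this. We show in Theorem 3(c) that all three signal conditions can hold while no rule of size $d$ does appreciably better than random selection.

Other approaches to hidden predictors restrict the model or the design. Forward regression (Wang, 2009; Hong, Zheng and Li, 2019) and projection screening (Wang and Leng, 2016) use a linear or Cox model with eigenvalue conditions. Azadkia and Chatterjee (2021) assume smooth conditional laws, and that every insufficient set can be improved by adding one variable. Testing conditional independence directly is impossible without restrictions (Shah and Peters, 2020).

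In this paper we show that conditional dependence can be screened for even where it cannot be tested. We define a utility $v_\alpha$ that is large when every forecast that fits the data must rely on $X_\alpha$. It cannot be estimated uniformly consistently. Nevertheless, under second moments alone, a list of at most $d$ predictors captures all those with $v_\alpha\gtrsim\log(np)/n+1/d$ (Theorem 1).

Combined with a step that covers the three utilities of YYY, this gives their sure screening conclusion under a weaker signal condition, for all $\nu<1$ and $\log p=o(n^{1-\nu})$ (Theorem 2). That step keeps their independent censoring and positivity assumptions. For the survival version of the utility, Theorem 3 gives a matching lower bound that already holds for independent predictors. We know of no earlier screening guarantee for a conditional signal that is free of both sparsity and design conditions.

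Several ingredients are borrowed.

- Checking a forecast against a family of test functions comes from Trevisan, Tulsiani and Vadhan (2009) and Hébert-Johnson et al. (2018).
- Our recursion is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005), with an exponential potential and averaging as in Gupta et al. (2022).
- The treatment of unknown links follows Kalai and Sastry (2009), Gollakota et al. (2023) and Okoroafor, Kleinberg and Kim (2025).
- In linear models the utility resembles the coordinate sensitivities of Gautier and Tsybakov (2011).

The new step is to bound the forecast's total reliance on the individual predictors while keeping the optimal residual error, and to turn this bound into a screening rule.

Section 2 contains preliminaries and Section 3 defines the utility. Section 4 gives the procedure, Section 5 its theoretical properties, Section 6 examples and Section 7 a discussion. Proofs are in the Appendix.

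## 2. Preliminaries and Distance Covariance Review

### 2.1 Some preliminaries

Rescale time so that follow-up ends at 1, and let $Y\in[0,1]$ be the survival time truncated there. We observe $n\ge3$ independent copies of $(\mathbf X,T,\delta)$, where $\mathbf X\in\mathbb R^p$, $T=\min(Y,C)$, $\delta=\mathbf 1(Y\le C)$ and $C\ge0$. Put $S(t\mid\mathbf x)=\Pr(Y>t\mid\mathbf X=\mathbf x)$ and $G(t)=\Pr(C>t)$. The active set is
$$\mathcal D=\{\alpha:\ Y\perp\!\!\!\perp X_\alpha\mid\mathbf X_{-\alpha}\text{ fails}\}.$$
If the central variable selection space of Yin and Hilafu (2015) exists, as YYY assume, then $\mathcal D$ is its index set and $Y\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal D}$.

### 2.2 Review of distance covariance

Each Euclidean space has a map $\psi$ into a separable Hilbert space with $\psi(0)=0$ and $\|\psi(x)-\psi(x')\|^2=\|x-x'\|$. We use two facts from Lyons (2013). First, for vectors with finite second moments, the distance covariance of Székely, Rizzo and Bakirov (2007) is
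$$\operatorname{dcov}(\mathbf U,\mathbf V)=2\big\|E[\{\psi(\mathbf U)-E\psi(\mathbf U)\}\otimes\psi(\mathbf V)]\big\|.\tag{2.1}$$
Second, a finite signed measure $\varrho$ with total mass zero, finite first moment and $\int\psi\,d\varrho=0$ is zero.

On $[0,1]$ one may take $\psi(y)=\mathbf 1(y>\cdot)\in L^2[0,1]$. Thus
$$\operatorname{dcov}^2(X_\alpha,T)=4\int_0^1\|\operatorname{cov}\{\psi(X_\alpha),\mathbf 1(T>t)\}\|^2dt.\tag{2.2}$$

For fixed slices $\mathcal J_1,\dots,\mathcal J_J$ partitioning $[0,1]$, we write the utilities of YYY as
$$u_\alpha=\operatorname{dcov}^2(X_\alpha,Y),\qquad u^*_\alpha=\operatorname{dcov}^2\{X_\alpha,(Y,\mathbf X_{-\alpha})\},$$
$$u^{**}_\alpha=J^{-1}\sum_s\operatorname{dcov}^2(X_\alpha,\mathbf X_{-\alpha}\mid Y\in\mathcal J_s).$$
YYY use the corresponding correlations. These differ by bounded factors when the distance variances stay away from zero and infinity. Their condition (C5\*\*) links the sliced quantity to an unsliced one; we work with the sliced quantity.

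## 3. A New Dependency Measure for Right Censored Data

### 3.1 Two encodings of a censored observation

We encode a subject as a measure $\mu$, of mass at most one, on pairs $(t,z)\in[0,1]\times\{0,1\}$. The *survival version* and the *hazard version* are
$$\text{(S)}\quad\int g\,d\mu=\int_0^1g\{t,\mathbf 1(T>t)\}\,dt,$$
$$\text{(H)}\quad\int g\,d\mu=\tfrac12\delta\,\mathbf 1(T<1)\,g(T,1)+\tfrac12\int_0^Tg(t,0)\,dt.$$
Version (H) is the case-base device of Hanley and Miettinen (2009). Neither version uses censoring weights.

For functions of $(t,z,\mathbf x)$, let $(g,g')=E\int g(t,z,\mathbf X)g'(t,z,\mathbf X)\,d\mu$, with norm $\|\cdot\|_2$. Let $\pi$ be the orthogonal projection of $z$ onto functions of $(t,\mathbf x)$, and let $\Pi_\alpha$ project onto functions of $(t,\mathbf x_{-\alpha})$. The number
$$I_\alpha=\|\pi-\Pi_\alpha\pi\|_2^2\le1$$
is a leave-one-covariate-out importance, in the spirit of Lei et al. (2018).

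Each version has a condition under which $\pi$ describes the survival time.

- **(CS)** $C\perp\!\!\!\perp(Y,\mathbf X)$, and $G(t)>0$ for $t<1$.
- **(CH)** $C\perp\!\!\!\perp Y\mid\mathbf X$, the variable $Y$ has a conditional hazard $h(t\mid\mathbf x)$ on $[0,1)$, and $\Pr(T>t\mid\mathbf X)>0$ almost surely for $t<1$.

In version (S) under (CS), $\pi=G(t)S(t\mid\mathbf x)$. In version (H) under (CH), labels 1 and 0 have conditional intensities $\frac12h\Pr(T>t\mid\mathbf x)$ and $\frac12\Pr(T>t\mid\mathbf x)$. Hence $\pi=h/(1+h)$, however $C$ depends on $\mathbf X$.

### 3.2 A residual utility

Fix $m$ features $\phi_a:\mathbb R^p\to\mathcal H_a$ with values in separable Hilbert spaces. One of them is the constant 1. Feature $a$ depends only on the coordinates in a set $A_a$, with $|A_a|\le k$. We assume throughout:

**(A1)** $E\|\phi_a(\mathbf X)\|^2\le1$ for every $a$.

The *order-$k$ family* consists of the constant, the coordinates $x_j$, and the maps $|A|^{-1/4}\psi(\mathbf x_A)$ for $1\le|A|\le k$. It has $m\le3p^k$, and for it (A1) says just that $\max_jEX_j^2\le1$. The basic choice is $k=1$.

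Let $\mathcal B_a$ be the Hilbert space of functions $b:[0,1]\to\mathcal H_a$ with squared norm
$$\int_0^1\|b(t)\|^2dt\ \text{ in (S)},\qquad 2\|b(0)\|^2+2\int_0^1\|b'(t)\|^2dt\ \text{ in (H)}.$$
In both cases $\int\|b(t)\|^2d\mu\le\|b\|^2$. A *test function* has the form $g(t,\mathbf x)=\sum_a\langle b_a(t),\phi_a(\mathbf x)\rangle$. Let $\|g\|_1$ be the infimum of $\sum_a\|b_a\|$ over such representations. By (A1), $\|g\|_2\le\|g\|_1$.

A *forecast* is a function $f(t,\mathbf x)\in[0,1]$, possibly drawn at random independently of the subject. We write $\mathbf E$ for the average over that draw. Call a measurable $\gamma:[0,1]^2\to[0,1]$ *admissible* if $\gamma(t,r)$ is nondecreasing in $r$ and, in version (H), free of $t$. Write $\gamma(f)$ for $\gamma\{t,f(t,\mathbf x)\}$. Define
$$\mathcal R(f)=\sup_{\|g\|_1\le1}\mathbf E(z-f,g),\qquad\mathcal C(f)=\sup_{\gamma\text{ admissible}}\mathbf E(f-z,\gamma(f)),$$
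$$\mathcal N_\alpha(f)=\mathbf E\|f-\Pi_\alpha f\|_2.$$

Here $\mathcal R$ measures the dependence left in the residuals. For the forecast $f=\Pr(T>t)$ in version (S), the feature $\psi(x_j)$ contributes exactly $\operatorname{dcov}(X_j,T)/2$, by (2.2). In version (H), $\mathcal R$ is related to the kernel log-rank statistic of Fernández et al. (2023). The term $\mathcal C$ measures how far high forecasts overshoot, and $\mathcal N_\alpha$ measures reliance on $X_\alpha$.

**Definition 1.** *The residual utility of $X_\alpha$ is*
$$v_\alpha=\inf_f\ \max\{\mathcal R(f),\ \mathcal C(f),\ \mathcal N_\alpha(f)\}^2 .$$

### 3.3 Lower bounds for the utility

**Proposition 1.** *We always have $v_\alpha\le I_\alpha$. Assume (CS) in version (S), or (CH) in version (H). Then $v_\alpha=0$ for every $\alpha\notin\mathcal D$. If also $Y\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal D}$ and the order-$k$ family is used with $k\ge|\mathcal D|$, then $v_\alpha>0$ for every $\alpha\in\mathcal D$.*

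The next two bounds are quantitative, and they apply with $k=1$ however large $\mathcal D$ is. The first needs no model for the response.

**Proposition 2.** *Use version (S) under (CS).*

*(a) Suppose $e(\mathbf x)=\sum_a\langle h_a,\phi_a(\mathbf x)\rangle$ satisfies $\sum_a\|h_a\|\le\Lambda$ and $E\{e(\mathbf X)\mid\mathbf X_{-\alpha}\}=0$. Then*
$$v_\alpha\ge\frac1{4\Lambda^2}\int_0^1G(t)^2\operatorname{cov}^2\{e(\mathbf X),\mathbf 1(Y>t)\}\,dt.$$

*(b) For the order-$k$ family, $X_\alpha\perp\!\!\!\perp\mathbf X_{-\alpha}$ implies $v_\alpha\ge G(1-)^2u_\alpha/64$.*

The second needs no model for the predictors.

**Proposition 3.** *Suppose $\pi(t,\mathbf x)=\sigma\{t,g(t,\mathbf x)\}$ with $\|g\|_1\le\Lambda$. Let the unknown link $\sigma$ be measurable, nondecreasing and 1-Lipschitz in its second argument, and free of $t$ in version (H). If $M\ge0$ satisfies $E\int(|g|-M)_+\,d\mu\le I_\alpha/4$, then*
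$$v_\alpha^{1/2}\ge\frac{I_\alpha}{20(1+\Lambda+M)}.$$

One can take $M=\sup|g|$ if $g$ is bounded. When $I_\alpha>0$ one can always take $M=\Lambda^2/I_\alpha$, because $(|g|-M)_+\le g^2/(4M)$.

## 4. A Sufficient Variable Screening Procedure for Right Censored Data

The main tuning parameter is $\eta\in(0,1/2]$. Put
$$\tilde\phi_a=\phi_a\mathbf 1(\|\phi_a\|\le1/\eta),\qquad\lambda_a(\mathbf x)=\exp\{-\eta^2-\eta^2\|\tilde\phi_a(\mathbf x)\|^2\},$$
$$\rho_l(r)=\min\{1,(nr-l+1)_+\},\qquad l=0,\dots,n.$$
A ratio with denominator zero is read as zero.

**Step 1 (optional unconditional screening).** For each $\alpha$, let $(\mathbf V,\mathcal J)$ range over $(Y,[0,1])$, $((Y,\mathbf X_{-\alpha}),[0,1])$ and $(\mathbf X_{-\alpha},\mathcal J_s)$, $s\le J$. For a pair of subjects put
$$\xi=\tfrac12\mathbf 1(Y,Y'\in\mathcal J)\,\{\psi(X_\alpha)-\psi(X'_\alpha)\}\otimes\{\psi(\mathbf V)-\psi(\mathbf V')\}.$$
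Let $\widehat G$ be the Kaplan–Meier estimator of $G$. Average the observable quantity
$$\frac{\delta\delta'}{\widehat G(T-)\widehat G(T'-)}\,\xi\,\mathbf 1(\|\xi\|\le1/\eta)$$
over $\lfloor n/2\rfloor$ disjoint pairs. Let $\widehat\omega_\alpha$ be the largest norm of the $J+2$ averages. Set $\widehat{\mathcal D}_1=\{\alpha:\widehat\omega_\alpha\ge K_1\eta\}$, with $K_1$ as in Theorem 2.

**Step 2 (conditional screening).** Start from $U_{0a}=0\in\mathcal B_a$, $w_{0a}=1/m$ and $Q_{0l}(t)=1/(n+1)$. For $i=1,\dots,n$, do the following.

(a) From the first $i-1$ subjects, form
$$B_{ia}=\eta\,w_{i-1,a}\sinh(\eta\|U_{i-1,a}\|)\frac{U_{i-1,a}}{\|U_{i-1,a}\|},$$
$$\ell_i(t,\mathbf x)=\sum_a\lambda_a(\mathbf x)\langle B_{ia}(t),\tilde\phi_a(\mathbf x)\rangle,\qquad\Gamma_i(t,r)=\eta\sum_lQ_{i-1,l}(t)\rho_l(r).$$

(b) Let $f_i(t,\mathbf x)$ be the $r\in[0,1]$ that brings $r+\Gamma_i(t,r)$ closest to $\ell_i(t,\mathbf x)$.

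(c) Read subject $i$ and evaluate $f_i$ at $\mathbf X_i$. Define $\Delta_{ia}\in\mathcal B_a$ by
$$\langle b,\Delta_{ia}\rangle=\int\langle b(t),\tilde\phi_a(\mathbf X_i)\rangle(z-f_i)\,d\mu_i\quad\text{for all }b\in\mathcal B_a.$$
In (S), let $c_{il}(t)=\rho_l(f_i)\{f_i-\mathbf 1(T_i>t)\}$. In (H), let $c_{il}(t)$ be the constant $\int\rho_l(f_i)(f_i-z)\,d\mu_i$. Update
$$U_{ia}=U_{i-1,a}+\Delta_{ia},\qquad w_{ia}=\lambda_a(\mathbf X_i)w_{i-1,a},\qquad Q_{il}=(1+\eta c_{il})Q_{i-1,l}.$$

After the pass, set
$$\widehat s_\alpha=\frac1n\sum_{i=1}^n\sum_{a:\,\alpha\in A_a}\|B_{ia}\|,\qquad\widehat{\mathcal D}_2=\{\alpha:\widehat s_\alpha\ge2\eta\}.$$

**Step 3.** Return $\widehat{\mathcal D}=\widehat{\mathcal D}_1\cup\widehat{\mathcal D}_2$, or $\widehat{\mathcal D}_2$ alone if Step 1 is omitted.

Step 1 is a routine variant of the statistics of YYY, with truncation in the spirit of Ma, Ke and Ren (2022). Our contribution is Step 2. There a feature gains weight while it remains associated with the residuals, and a predictor is scored by the average weight of its features.

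In version (S), all functions of time are step functions with jumps at the observed times. Step 2 then needs $O(n^2m)$ inner products of features and $O(n^2m+n^3)$ arithmetic operations. For $k=1$ and $p\ge n$ this is $O(n^2p)$, the cost of computing $p$ distance correlations directly. Version (H) also needs one-dimensional integrals.

## 5. Theoretical Properties

Our main result concerns Step 2. It holds for every law of $(\mathbf X,T,\delta)$ that satisfies (A1).

**Theorem 1.** *Use either version, and let $\log(2mn)/n\le\eta^2\le1/4$. For every data set,*
$$\sum_{\alpha=1}^p\widehat s_\alpha\le2k/\eta,\qquad|\widehat{\mathcal D}_2|\le k/\eta^2.\tag{5.1}$$
*Under (A1), with probability at least $1-2e^{-n\eta^2}$,*
$$v_\alpha^{1/2}\le\max\{14\eta,\ \widehat s_\alpha+\eta\}\quad\text{for all }\alpha,\tag{5.2}$$
*and consequently*
$$\{\alpha:v_\alpha\ge200\eta^2\}\subseteq\widehat{\mathcal D}_2.\tag{5.3}$$

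Given a budget $d$, choose $\eta^2=\max\{\log(2mn)/n,\,k/d\}$. Then at most $d$ predictors are returned, and the detection threshold is
$$200\max\{\log(2mn)/n,\ k/d\}.\tag{5.4}$$
If this choice gives $\eta^2>1/4$, the threshold exceeds one and the empty list suffices. For the basic family and $\eta^2=\log(6np)/n$, the list is no longer than the customary $n/\log n$.

To cover the signals of YYY as well, we need two conditions for Step 1.

**(A2)** $E\|\mathbf X\|^2\le K$, and $\Pr(Y\in\mathcal J_s)\ge\tau>0$ for every slice.

**(A3)** $C\perp\!\!\!\perp(Y,\mathbf X)$, $C$ has no atom in $[0,1)$, and $\Pr(T=1)\ge\tau$.

The moment bound in (A2) replaces the exponential moment in their (C1). Condition (A2) can be dropped if Step 1 uses only the marginal utility. Condition (A3) is their (C3) without differentiability. The signal condition is:

**(A4)** $\min_{\alpha\in\mathcal D}\max(u_\alpha,u_\alpha^*,u_\alpha^{**},v_\alpha)\ge2cn^{-\nu}$.

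Each active predictor thus needs only one of four signals.

**Theorem 2.** *Let $c>0$ and $0\le\nu<1$. Use the order-$k$ family in either version, and assume (A1)–(A3). There are positive constants $c_1,K_1,K_2$, depending only on $c,K,\tau$, with the following property. If $\eta^2=c_1n^{-\nu}$ and $\log(2mn)\le c_1n^{1-\nu}$, then with probability at least $1-K_2\exp(-c_1n^{1-\nu})$,*
$$\{\alpha:\max(u_\alpha,u^*_\alpha,u^{**}_\alpha,v_\alpha)\ge2cn^{-\nu}\}\subseteq\widehat{\mathcal D},\tag{5.5}$$
$$\widehat{\mathcal D}_1\subseteq\{\alpha:\max(u_\alpha,u^*_\alpha,u^{**}_\alpha)\ge c_1n^{-\nu}\},\qquad|\widehat{\mathcal D}_2|\le kn^\nu/c_1.\tag{5.6}$$
*In particular, under (A4),*
$$\Pr(\mathcal D\subseteq\widehat{\mathcal D})\ge1-K_2\exp(-c_1n^{1-\nu}).$$

With the conventions of Section 2.2, (5.5) contains the sure screening conclusions (5.6), (5.9) and (5.12) of YYY throughout the range of dimensions in which their uniform bounds apply. It also retains the predictors detected by $v_\alpha$ alone, at a cost of $O(kn^\nu)$ extra variables. If $v_\alpha$ detects all active predictors, Step 1 and conditions (A2)–(A3) can be omitted, and (5.1) bounds the whole model.

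The last theorem gives the corresponding limits. A *rule of size $d$* is any procedure, possibly randomized, that returns at most $d$ predictors.

**Theorem 3.** *Use version (S). All laws below are uncensored and satisfy $\max_jEX_j^2\le1$.*

*(a) Let $1\le q\le d\le p/16$. Suppose the family contains every product of $q$ distinct coordinates and satisfies (A1) when the predictors are independent uniform signs. For every rule $\widetilde{\mathcal D}$ of size $d$, there is a law with such predictors for which $\Pr(\mathcal D\subseteq\widetilde{\mathcal D})\le1/2$ and*
$$\min_{\alpha\in\mathcal D}v_\alpha\ge\frac1{256}\max\left[\min\left\{1,\frac{q\log(p/d)}n\right\},\ \frac qd\right].$$

*(b) For the order-$k$ family and $p\ge2$, every estimator $\widehat v$ satisfies $\sup\Pr(|\widehat v-v_1|\ge2^{-10})\ge1/2$, where the supremum is over laws.*

*(c) There is an absolute $c_0>0$ with the following property. For all $n$, $p\ge2$, $\epsilon>0$ and every rule $\widetilde{\mathcal D}$ of size $d$, some law has a single active predictor, whose three squared distance correlations in YYY all exceed $c_0$, and yet $\Pr(\mathcal D\subseteq\widetilde{\mathcal D})\le d/p+\epsilon$.*

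The order-$k$ family qualifies for (a) with $q=1$. Hence, for fixed $k$ and $p\ge\max(n,16d)^{1+\epsilon}$, the threshold (5.4), capped at one, is optimal up to a constant. Part (b) shows that $v_\alpha$ has no uniform estimation bound of the kind proved by YYY, which is why (5.2) is one-sided. Part (c) shows that their signal conditions alone cannot yield a size guarantee.

## 6. Examples

We use Step 2 alone with the basic family and $\eta^2=\max\{\log(6np)/n,1/d\}\le1/4$. Each conclusion holds with probability at least $1-2e^{-n\eta^2}$.

**Example 1 (Gaussian design, general response).** Let $\mathbf X\sim N(0,\Sigma)$ have unit variances and an unknown precision matrix $\Omega$, and assume (CS). Suppose $S(t\mid\mathbf x)$ is absolutely continuous in $x_\alpha$ with an integrable derivative. Apply Proposition 2(a) with $e(\mathbf x)=(\Omega\mathbf x)_\alpha$. Gaussian integration by parts shows that $X_\alpha$ is retained once
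$$\int_0^1G(t)^2\{E\,\partial_\alpha S(t\mid\mathbf X)\}^2dt\ \ge\ 800\Big(\sum_j|\Omega_{\alpha j}|\Big)^2\eta^2.\tag{6.1}$$
The survival time may depend on all $p$ predictors.

Example 2 of YYY is built to hide $X_4$ from marginal methods. For $0<\rho<1$ it has
$$\Sigma=\operatorname{diag}(1-\theta_j^2)+\theta\theta^\top,\qquad\theta_4=\rho^{1/5},\qquad\theta_j=\rho^{1/2}\ (j\ne4).$$
The Sherman–Morrison formula gives $\sum_j|\Omega_{\alpha j}|\le(1+\rho^{-3/10})/(1-\rho^{2/5})$ for every $p$. In each of their four models, $S$ is strictly monotone in each of $x_1,\dots,x_4$. So for $\alpha\le4$ the left side of (6.1) is positive and free of $p$. A list whose length $d$ depends on neither $n$ nor $p$ therefore contains all four active predictors whenever $\log(6np)\le n/d$. By contrast, every predictor in this example has positive one-stage utility.

**Example 2 (transformation model, general design).** Suppose the untruncated survival time satisfies $H(Y^\circ)=g(\mathbf X)+\varepsilon$. Here $H$ is unknown and strictly increasing, and $\varepsilon$ is independent of $\mathbf X$ with an unknown density bounded by one. This includes the Cox and proportional odds models. Let $g$ be additive with $\|g\|_1\le\Lambda$, and assume (CS) and (A1). With $M$ as in Proposition 3, $X_\alpha$ is retained once
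$$I_\alpha=\int_0^1G(t)^2\,E\operatorname{var}\{S(t\mid\mathbf X)\mid\mathbf X_{-\alpha}\}\,dt\ \ge\ 300(1+\Lambda+M)\eta.$$
No eigenvalue condition or marginal signal is involved.

**Example 3 (covariate-dependent censoring).** Use version (H) under (CH) and (A1). Let $h(t\mid\mathbf x)=\exp g(t,\mathbf x)$ with $\|g\|_1\le\Lambda$. The link in Proposition 3 is then logistic, so $I_\alpha\ge300(1+\Lambda+M)\eta$ again suffices. If $\Pr(C>t\mid\mathbf X)\ge\tau$ for $t<1$, then $I_\alpha$ is at least $\tau$ times its value without censoring. The censoring law may otherwise depend arbitrarily on all predictors.

## 7. Discussion

A well-fitting forecast that barely uses $X_\alpha$ certifies that $v_\alpha$ is small. Step 2 builds one forecast that gives this certificate for all but $d$ predictors at once. It never has to decide whether the remaining predictors are active, so the impossibility of conditional independence testing does not obstruct it.

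The result has limits. If $k<|\mathcal D|$, an active predictor can have $v_\alpha=0$, for instance when it acts only through a parity of order above $k$. Raising $k$ costs a factor of order $p^k$ in computation. With dependent predictors, $v_\alpha$ need not dominate the utilities of YYY, which is why Theorem 2 keeps Step 1. We do not prove ranking consistency, or optimality of version (H) or of Proposition 3. The constants are conservative, and we have not studied the procedure numerically.

## Appendix

### A.1 Proofs of the propositions

For a forecast $f$, write $\epsilon=\max\{\mathcal R(f),\mathcal C(f),\mathcal N_\alpha(f)\}$ and $D_f^2=\mathbf E\|\pi-f\|_2^2$. Since $1-\Pi_\alpha$ is a contraction,
$$I_\alpha^{1/2}\le D_f+\epsilon.\tag{A.1}$$

**Proof of Proposition 1.** The forecast $\pi$ has $\mathcal R=\mathcal C=0$, so $v_\alpha\le I_\alpha$.

On functions of $(t,\mathbf x)$, the inner product integrates against $\kappa(t,\mathbf x)\,dt\,dP_{\mathbf X}$. Here $\kappa=1$ in (S) and $\kappa=\frac12(1+h)\Pr(T>t\mid\mathbf x)$ in (H). In both cases $\kappa>0$ almost everywhere and $\int\kappa\,dt\le1$. Also, $\pi(\cdot,\mathbf x)$ and $S(\cdot\mid\mathbf x)$ determine each other through a map that does not involve $\mathbf x$. Hence $I_\alpha=0$ if and only if $\alpha\notin\mathcal D$.

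Under the further assumptions, $\pi$ is a function of $(t,\mathbf x_{\mathcal D})$. We claim that the test functions built from 1 and $\psi(\mathbf x_{\mathcal D})$ are dense among such functions. Suppose a square-integrable $r(t,\mathbf x_{\mathcal D})$ is orthogonal to all of them. Testing against smooth functions of $t$ shows that, for almost every $t$,
$$E(r\kappa)=0,\qquad E\{r\kappa\,\psi(\mathbf X_{\mathcal D})\}=0.$$
By Cauchy–Schwarz, $E\{|r|\kappa(1+\|\mathbf X_{\mathcal D}\|)\}<\infty$ for almost every $t$. The second fact in Section 2.2 shows that the signed measure $E\{r\kappa\mathbf 1(\mathbf X_{\mathcal D}\in\cdot)\}$ vanishes. Thus $r=0$, which proves the claim.

For $\alpha\in\mathcal D$, choose a test function $g$ with $\|\pi-g\|_2\le I_\alpha^{1/2}/2$. The map $\gamma(t,r)=r$ is admissible, so
$$D_f^2=\mathbf E(z-f,g-f)+\mathbf E(\pi-f,\pi-g)\le(\|g\|_1+1)\epsilon+D_f\|\pi-g\|_2.$$
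Hence $D_f\le\|\pi-g\|_2+\{(\|g\|_1+1)\epsilon\}^{1/2}$. By (A.1),
$$I_\alpha^{1/2}/2\le\{(\|g\|_1+1)\epsilon\}^{1/2}+\epsilon.$$
This bounds $\epsilon$ away from zero uniformly in $f$. ∎

**Proof of Proposition 2.** If a test function has $\Pi_\alpha g=0$, then
$$(z,g)=\mathbf E(z-f,g)+\mathbf E(f-\Pi_\alpha f,g)\le2\|g\|_1\epsilon.$$
So $(z,g)\le2\|g\|_1v_\alpha^{1/2}$.

For (a), take $g=b(t)e(\mathbf x)$ with
$$b(t)=\operatorname{cov}\{e(\mathbf X),\mathbf 1(T>t)\}=G(t)\operatorname{cov}\{e(\mathbf X),\mathbf 1(Y>t)\}.$$
Then $\Pi_\alpha g=0$, $(z,g)=\|b\|^2$ and $\|g\|_1\le\Lambda\|b\|$.

For (b), take $g=\langle b(t),\psi(x_\alpha)-E\psi(X_\alpha)\rangle$ with $b(t)=G(t)\operatorname{cov}\{\psi(X_\alpha),\mathbf 1(Y>t)\}$. Then $\Pi_\alpha g=0$, $(z,g)=\|b\|^2$ and $\|g\|_1\le2\|b\|$. Thus $v_\alpha\ge\|b\|^2/16$. Now apply (2.2) with $Y$ in place of $T$. ∎

**Proof of Proposition 3.** Put $M'=M+1$ and
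$$\bar\gamma(t,r)=\inf\{y\in[-M',M']:\sigma(t,y)\ge r\},\qquad\inf\emptyset=M'.$$
Then $\gamma=(\bar\gamma+M')/(2M')$ is admissible. We claim that for all $r\in[0,1]$,
$$(\pi-r)\{g-\bar\gamma(t,r)\}\ge(\pi-r)^2-(|g|-M)_+.\tag{A.2}$$

Let $y_0=g+r-\pi$, so that $(|y_0|-M')_+\le(|g|-M)_+$.

- If $r>\pi$, every $y$ with $\sigma(t,y)\ge r$ satisfies $y\ge y_0$. So $\bar\gamma\ge\min(y_0,M')\ge y_0-(|g|-M)_+$.
- If $r<\pi$, every $y\ge y_0$ has $\sigma(t,y)\ge r$. So $\bar\gamma\le\max(y_0,-M')\le y_0+(|g|-M)_+$.

Both cases give (A.2), because $|\pi-r|\le1$. The case $r=\pi$ is trivial.

Set $r=f$ in (A.2) and integrate. The constant function 1 has $\|1\|_1\le\sqrt2$, so
$$D_f^2\le\mathbf E(z-f,g+M')+2M'\,\mathbf E(f-z,\gamma(f))+I_\alpha/4\le(\Lambda+4M')\epsilon+I_\alpha/4.$$
By (A.1), $I_\alpha\le2D_f^2+2\epsilon^2$. Letting $\epsilon$ tend to $v_\alpha^{1/2}\le1$ gives $I_\alpha\le4(\Lambda+4M+5)v_\alpha^{1/2}$. ∎

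### A.2 Two lemmas

Both lemmas follow the method of Pinelis (1994). We write $E_{i-1}$ for expectation given the past.

**Lemma 1.** *In a Hilbert space, if $\|y\|\le1$, then*
$$\cosh\|x+y\|\le(1+\|y\|^2)\cosh\|x\|+\frac{\sinh\|x\|}{\|x\|}\langle x,y\rangle.$$

*Proof.* Let $r(s)=\|x+sy\|$. The function $\varphi(s)=\cosh r(s)$ is smooth, being a power series in $r^2$. Where $r>0$ we have $r''=(\|y\|^2-r'^2)/r\ge0$. Since $\sinh r\le r\cosh r$,
$$\varphi''=r'^2\cosh r+r''\sinh r\le\|y\|^2\cosh r\le\|y\|^2e^{s\|y\|}\cosh\|x\|.$$
The first-order Taylor remainder at $s=1$ is therefore at most $(e^{\|y\|}-1-\|y\|)\cosh\|x\|\le\|y\|^2\cosh\|x\|$. ∎

**Lemma 2.** *Let $n\eta^2\ge1$ and $N\le n$. Let $(y_i,e_i)_{i\le N}$ be adapted, with $y_i$ in a Hilbert space, $\|y_i\|\le e_i\le1/\eta$ and $E_{i-1}e_i^2\le1$. With probability at least $1-2e^{-2n\eta^2}$,*
$$\sum_ie_i^2\le4n,\qquad\Big\|\sum_i(y_i-E_{i-1}y_i)\Big\|\le6n\eta.$$

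*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $E\exp(\eta^2\sum e_i^2)\le e^{2n\eta^2}$. By Markov's inequality, the first bound fails with probability at most $e^{-2n\eta^2}$.

The increments $\eta(y_i-E_{i-1}y_i)/2$ have norm at most one, conditional mean zero and conditional second moment at most $\eta^2/4$. Applying Lemma 1 at each step gives
$$E\cosh\Big\{\frac\eta2\Big\|\sum_i(y_i-E_{i-1}y_i)\Big\|\Big\}\le e^{n\eta^2/4}.$$
So the second bound fails with probability at most $2e^{-11n\eta^2/4}\le e^{-2n\eta^2}$. ∎

### A.3 Proofs of the theorems

**Proof of Theorem 1.** We have $\|\Delta_{ia}\|\le\|\tilde\phi_a(\mathbf X_i)\|\le1/\eta$, $|c_{il}|\le1$ and $Q_{il}>0$. For any bounded function $q$ of time, constant in version (H),
$$\int_0^1q(t)c_{il}(t)\,dt=\int q(t)\rho_l(f_i)(f_i-z)\,d\mu_i.\tag{A.3}$$
In version (H), each $Q_{il}$ is constant in $t$.

*Part 1: the size bound.* Put $\Phi_{ia}=w_{ia}\cosh(\eta\|U_{ia}\|)$ and
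$$W_i=\sum_a\Phi_{ia}+\sum_l\int_0^1Q_{il}(t)\,dt,\qquad W_0=2.$$
Lemma 1 and the definition of $\lambda_a$ give
$$\Phi_{ia}\le e^{-\eta^2}\Phi_{i-1,a}+\lambda_a(\mathbf X_i)\langle B_{ia},\Delta_{ia}\rangle.$$
Sum over $a$, use $1-e^{-\eta^2}\ge\eta^2/2$, and apply (A.3) with $q=\eta Q_{i-1,l}$. This yields
$$W_i-W_{i-1}\le-\frac{\eta^2}2\sum_a\Phi_{i-1,a}+\int\{\ell_i-\Gamma_i(t,f_i)\}(z-f_i)\,d\mu_i.$$

The map $r\mapsto r+\Gamma_i(t,r)$ is continuous with slope at least one. So $\ell_i-\Gamma_i(t,f_i)-f_i$ is zero if $0<f_i<1$, nonpositive if $f_i=0$, and nonnegative if $f_i=1$. In each case its product with $z-f_i$ is nonpositive. The last integrand is therefore at most $f_i(z-f_i)\le1/4$. Summing over $i$,
$$W_n+\frac{\eta^2}2\sum_{i,a}\Phi_{i-1,a}\le2+\frac n4\le n.\tag{A.4}$$
Since $\|B_{ia}\|\le\eta\Phi_{i-1,a}$ and $|A_a|\le k$, we get $\sum_\alpha\widehat s_\alpha\le2k/\eta$. This proves (5.1).

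*Part 2: the residuals.* Apply Lemma 2 for each $a$, with $y_i=\Delta_{ia}$ and $e_i=\|\tilde\phi_a(\mathbf X_i)\|$. The total failure probability is at most $2me^{-2n\eta^2}\le e^{-n\eta^2}$. Off that event, $\Phi_{na}\le n$ implies
$$\eta\|U_{na}\|\le\log(2mn)+n\eta^2+\eta^2\sum_ie_i^2\le6n\eta^2.$$
Hence $\|n^{-1}\sum_iE_{i-1}\Delta_{ia}\|\le12\eta$ for all $a$.

The function $f_i$ is determined by the first $i-1$ subjects, so
$$\langle b,E_{i-1}\Delta_{ia}\rangle=(z-f_i,\langle b,\tilde\phi_a\rangle).$$
Replacing $\tilde\phi_a$ by $\phi_a$ changes the right side by at most $\|b\|\,E\{\|\phi_a\|\mathbf 1(\|\phi_a\|>1/\eta)\}\le\eta\|b\|$. Thus
$$\frac1n\sum_i(z-f_i,g)\le13\eta\|g\|_1\quad\text{for every test function }g.\tag{A.5}$$

*Part 3: overshooting.* For functions $F_0,\dots,F_n$ of time, put $[F]=\int_0^1\max_l\{F_l(t)\}_+\,dt$. This functional is subadditive. By Jensen's inequality,
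$$e^{\eta[F]}\le1+\sum_l\int_0^1e^{\eta F_l(t)}dt.\tag{A.6}$$

First take $F_l=\sum_ic_{il}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $e^{\eta F_l}\le(n+1)e^{n\eta^2}Q_{nl}$. By (A.4), (A.6) and $2n\le e^{n\eta^2}$,
$$e^{\eta[F]}\le1+n(n+1)e^{n\eta^2}\le e^{3n\eta^2}.$$

Next take $F'_l=\sum_i(E_{i-1}c_{il}-c_{il})$. Hoeffding's lemma, applied conditionally, gives $Ee^{\eta F'_l(t)}\le e^{n\eta^2/2}$. By (A.6), $Ee^{\eta[F']}\le2ne^{n\eta^2/2}\le e^{2n\eta^2}$. So $[F']\le3n\eta$ with probability at least $1-e^{-n\eta^2}$, and then $[F+F']\le6n\eta$.

Let $\gamma$ be admissible, and let $\gamma_n$ interpolate it linearly in $r$ on the grid $\{0,1/n,\dots,1\}$. Then $\gamma_n=\sum_lq_l(t)\rho_l(r)$ with $q_l\ge0$ and $\sum_lq_l\le1$. By (A.3), simultaneously for all admissible $\gamma$,
$$\frac1n\sum_i(f_i-z,\gamma_n(f_i))=\frac1n\int_0^1\sum_lq_l\,(F_l+F_l')\,dt\le6\eta.\tag{A.7}$$

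*Part 4: one forecast for all predictors.* Fix a data set on which (A.5) and (A.7) hold. Such data sets have probability at least $1-2e^{-n\eta^2}$. Draw $i$ uniformly from $\{1,\dots,n\}$ and, independently, $\zeta$ uniformly from $[0,1)$. Set
$$f=\lfloor nf_i+\zeta\rfloor/n.$$
Then $|f-f_i|\le1/n\le\eta$, and the average of $\gamma(f)$ over $\zeta$ is $\gamma_n(f_i)$. Hence $\mathcal R(f)\le14\eta$ and $\mathcal C(f)\le7\eta$.

Let $f_i^\alpha$ be defined like $f_i$, after deleting from $\ell_i$ the terms with $\alpha\in A_a$. It is a function of $(t,\mathbf x_{-\alpha})$. The map from $\ell_i$ to $f_i$ is 1-Lipschitz, and $\lambda_a\le1$. So (A1) gives
$$\|f_i-f_i^\alpha\|_2\le\sum_{a:\,\alpha\in A_a}\|B_{ia}\|.$$
Averaging over $i$ gives $\mathcal N_\alpha(f)\le\widehat s_\alpha+\eta$ for every $\alpha$. Definition 1 now gives (5.2). If $v_\alpha\ge200\eta^2$, then (5.2) forces $\widehat s_\alpha\ge13\eta$, which proves (5.3). ∎

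**Proof of Theorem 2.** Below, $K'$ denotes constants depending only on $K$ and $\tau$. By (2.1) and Cauchy–Schwarz, each $\xi$ in Step 1 satisfies
$$\|E\xi\|=\tfrac12\Pr(Y\in\mathcal J)^2\operatorname{dcov}(X_\alpha,\mathbf V\mid Y\in\mathcal J),$$
$$E\|\xi\|^2\le\tfrac14E\big(|X_\alpha-X_\alpha'|\,\|\mathbf V-\mathbf V'\|\big)\le K'.$$
Let $\omega_\alpha$ be the largest of the $J+2$ norms $\|E\xi\|$, and let $\bar u_\alpha=\max(u_\alpha,u_\alpha^*,u_\alpha^{**})$. Since $J\le1/\tau$,
$$\tau^4\bar u_\alpha/4\le\omega_\alpha^2\le\bar u_\alpha/(4\tau).\tag{A.8}$$

First use $G$ in place of $\widehat G$. The weight of a pair is then at most $\tau^{-2}$, and it has mean one given the survival times and predictors. Each summand has norm at most $K'/\eta$, second moment at most $K'$, and mean within $K'\eta$ of $E\xi$. Apply Lemma 2 after rescaling by a constant, and take a union bound over the $p(J+2)\le K'm$ averages. With probability at least $1-K'e^{-n\eta^2}$, every average is within $K'\eta$ of its $E\xi$, and its summands have average norm at most $K'$.

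The inequality of Bitouzé, Laurent and Massart (1999), applied to the censoring distribution, states that for an absolute constant $K_0$ and all $x>0$,
$$\Pr\Big\{\sqrt n\sup_{t<1}\Pr(Y>t)\,|\widehat G(t)-G(t)|>x\Big\}\le2.5\,e^{-2x^2+K_0x}.$$
Take $x=\sqrt n\,\eta$. With probability at least $1-K'e^{-n\eta^2}$, we have $\sup_{t<1}|\widehat G-G|\le\eta/\tau$. If $c_1$ is small, estimating $G$ then changes each weight by a factor within $K'\eta$ of one. Altogether,
$$\max_\alpha|\widehat\omega_\alpha-\omega_\alpha|\le K_3\eta$$
for a constant $K_3$ depending only on $K$ and $\tau$.

Choose $K_1=K_3+(4\tau)^{-1/2}$. By (A.8), every $\alpha\in\widehat{\mathcal D}_1$ has $\bar u_\alpha\ge\eta^2$. Also, $\widehat{\mathcal D}_1$ contains every $\alpha$ with $\bar u_\alpha\ge4\tau^{-4}(K_1+K_3)^2\eta^2$. Finally, decrease $c_1$ until $c_1\le1/4$ and
$$c_1\max\{200,\ 4\tau^{-4}(K_1+K_3)^2\}\le2c.$$
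Theorem 1 supplies the statements about $\widehat{\mathcal D}_2$. ∎

**Proof of Theorem 3.** Throughout, $Y\in\{1/2,1\}$ and $C=\infty$. Write $\chi_A=\prod_{j\in A}X_j$ and $\chi_0=4Y-3\in\{-1,1\}$. If $\chi_A$ is a feature and $E(\chi_A\mid\mathbf X_{-\alpha})=0$, Proposition 2(a) gives
$$v_\alpha\ge\{E(\chi_0\chi_A)\}^2/32.\tag{A.9}$$

(a) Let the predictors be independent uniform signs. Under $P_0$, let $\chi_0$ be a further independent uniform sign. For $|A|=q$, define $P_A$ by $E(\chi_0\mid\mathbf X)=\beta\chi_A$, where $\beta^2=\min\{1,q\log(p/d)/(2n)\}$. Under $P_A$ the active set is $A$, and (A.9) gives $v_\alpha\ge\beta^2/32$ for $\alpha\in A$.

The likelihood ratio of the sample has second moment $(1+\beta^2)^n\le(p/d)^{q/2}$ under $P_0$. By averaging, some $A$ has
$$P_0(A\subseteq\widetilde{\mathcal D})\le\tbinom dq\big/\tbinom pq\le(d/p)^q.$$
Cauchy–Schwarz then gives $P_A(A\subseteq\widetilde{\mathcal D})\le(d/p)^{q/4}\le1/2$. This proves the first term of the bound.

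For the second term, take $N=\lfloor d/q\rfloor+1\le2d/q$ disjoint sets $A^{(1)},\dots,A^{(N)}$ of size $q$. Put $Z=N^{-1/2}\sum_j\chi_{A^{(j)}}$ and $E(\chi_0\mid\mathbf X)=\sin Z$. We have $EZ^2=1$, $EZ^4\le3$ and $x\sin x\ge x^2-x^4/6$. By symmetry,
$$E(\chi_0\chi_{A^{(j)}})=N^{-1/2}E(Z\sin Z)\ge\tfrac12N^{-1/2}.$$
So there are $Nq>d$ active predictors, each with $v_\alpha\ge1/(128N)\ge q/(256d)$. No rule of size $d$ contains them all.

(b) We use the random-cell argument for conditional independence testing; compare Shah and Peters (2020) and Neykov, Balakrishnan and Wasserman (2021). Let $X_2$ be uniform on $[0,1]$, and let $H$ be a sign-valued function that is constant on each of $N$ equal cells. Given $X_2$, let $X_1$ and $\chi_0$ be independent signs with mean $H(X_2)/2$. Let the other predictors be independent uniform signs. For every $H$, the predictor $X_1$ is inactive, so $v_1=0$.

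Let $P^*$ be the law in which $X_1$ and $\chi_0$ are uniform signs with correlation $1/4$, jointly independent of the same $\mathbf X_{-1}$. By (A.9), $v_1\ge2^{-9}$ under $P^*$.

Now draw $H$ uniformly at random. On the event that the $n$ values of $X_2$ fall in distinct cells, the sample has the same law as under $P^*$. The total variation distance is thus at most $n^2/N$. So the test that compares $\widehat v$ with $2^{-10}$ has error probabilities summing to at least $1-n^2/N$. Let $N\to\infty$.

(c) Let $F$ be a uniform sign. Obtain each $X_j$ by flipping $F$ independently with probability $\varsigma\in(0,1/2)$. Under $P_\alpha$, let $E(\chi_0\mid\mathbf X)=X_\alpha/2$. Then $\mathcal D=\{\alpha\}$. Use the two values of $Y$ as slices.

At $\varsigma=0$, the marginal squared distance correlation is a positive constant and the two-stage one equals 1. The one-stage one equals $\operatorname{dcorr}^2\{F,(Y,\sqrt{p-1}\,F)\}$, which is positive for each $p\ge2$ and tends to 1 as $p\to\infty$. By continuity, all three exceed an absolute $c_0>0$ once $\varsigma$ is small enough.

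With probability at least $1-np\varsigma$ no flip occurs in the sample, and on that event the law of the data does not depend on $\alpha$. Averaging over $\alpha$ shows that some $\alpha$ has $P_\alpha(\alpha\in\widetilde{\mathcal D})\le d/p+np\varsigma$. Take $\varsigma\le\epsilon/(np)$. ∎
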